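# Factor adjusted Fréchet screening can rank active features last: a characterization of flat response spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factor adjusted Fréchet screening ranks a feature by the increase in the Fréchet coefficient of determination when its idiosyncratic component is added to the common factors. Its theory assumes that all of these small regressions are correctly specified. We ask whether it suffices that the full regression is correct. Consider a complete separable response space in which finitely supported laws have Fréchet means. Let the factors and components be i.i.d. with finitely many values, one of which is their mean. We show that the answer is yes exactly when the space is a closed convex subset of a Hilbert space. In every other such space, a correct model can give negative increments to arbitrarily many active features. An active feature can also have increment zero when every submodel is correct. On spheres we construct explicit correct models with Gaussian predictors in which all active features have negative increments. With pervasive factors and subexponentially many features, the feasible procedure then ranks them below all noise features with probability tending to one. On compact spaces, a utility based on the regression objective avoids these failures.

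## 1 Introduction

In imaging genetics, a response such as an intensity distribution, a fiber direction or a diffusion tensor is recorded together with hundreds of thousands of genotypes. The genotypes share latent factors, and most of them must be discarded before a joint model can be fitted. A feature lost at this stage is not recovered later, so it matters what a low screening score means.

For Euclidean responses, sure independence screening (SIS) was introduced by Fan and Lv (2008). Wang (2012) and Fan, Lou and Yu (2024) remove common factors before selecting variables, and Barut, Fan and Verhasselt (2016) screen conditionally on given covariates. For responses in a metric space, Petersen and Müller (2019) defined global Fréchet regression and its coefficient of determination $R_\oplus^2$. Tian, Kang and Zhong (2025) screen by the marginal $R_\oplus^2$. The Factor adjusted SIS of Xu, Cai, Shi, Guo and Hu (2026) screens by the increment $\Delta_k$ of $R^2_\oplus$ when the $k$th idiosyncratic component is added to the factors.

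The theory of Xu et al. (2026) rests on two conventions. All $p+1$ working regressions are assumed to be correctly specified, which gives $\Delta_k\ge0$. The target of screening is then defined as $\{k:\Delta_k>0\}$. An analyst, however, usually postulates one model, the regression on all predictors, and wants the features on which its regression function depends. In a linear model with independent predictors the two viewpoints agree. For which response spaces do they still agree?

An example shows what can happen. Let the predictors follow a Gaussian factor model, and let the conditional Fréchet mean of $Y\in\mathbb S^2$ be the direction of $(X_1+X_2+X_3,\,0,\,1)$. We construct noise that is rotationally symmetric about this mean and makes the global Fréchet regression exactly correct. Yet $\Delta_1,\Delta_2,\Delta_3$ are negative, while every other increment is zero.

Several works are close to our question. He, Chen and Chen (2026) note that $R_\oplus^2$ is at most the explained variation of the conditional Fréchet mean, with equality under correct specification. Song, Dubey, Müller and Petersen (2026) use a Fréchet $R^2$ for inference, and Cai, Guo and Hu (2026) test the specification of a global fit. Xu and Li (2025) test partial effects on the Bures–Wasserstein manifold without separate assumptions on the reduced model. A classical analogue is the work of Gail, Wieand and Piantadosi (1984) on which regression links tolerate the omission of an independent covariate. To our knowledge, the response spaces in which correct specification passes to submodels, or controls the sign of $\Delta_k$, have not been identified.

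This paper makes three contributions. First, for a class of discrete i.i.d. designs, we show that each of the two conventions is justified in all correct models precisely when the space is a closed convex subset of a Hilbert space. The proof needs no smoothness, geodesics or curvature bound. If no regression is assumed correct, nonnegative increments require a whole Hilbert space. Second, we reverse the ranking completely on spheres with Gaussian predictors, and show that the reversal persists when pervasive factors are estimated. Third, for compact spaces and i.i.d. sub-Gaussian designs, we give a utility that ranks active features above noise features whenever the full regression is correct.

Section 2 reviews the procedure and treats the Hilbertian case. Section 3 states the main results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Review of the Factor adjusted SIS and the incremental $R_\oplus^2$

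Let $X=\mathbf Bf+u\in\mathbb R^p$, with common factors $f\in\mathbb R^K$ and idiosyncratic components $u_1,\dots,u_p$. Put $Z=(f,u)$, $Z_0=f$ and $Z_k=(f,u_k)$. The response $Y$ takes values in a metric space $(\Omega,d)$. Throughout, $\mathbb E\{(1+\|Z\|)d^2(Y,\omega)\}<\infty$ and $V_\oplus=\inf_\omega\mathbb E d^2(Y,\omega)>0$. We use the following assumptions.

- **(A1)** $\Omega$ is complete and separable, has at least two points, and every finitely supported law on it has a Fréchet mean.
- **(B1)** $K\ge1$, $p\ge4$, and the coordinates of $Z$ are i.i.d. with a law $\lambda$ of mean zero and variance one.
- **(B2)** $\lambda$ has finite support and an atom at zero.

Assumption (A1) covers compact spaces, separable Hadamard spaces and the Wasserstein spaces $\mathcal W_2(\mathbb R^l)$. Under (B1) no multicollinearity remains after factor adjustment, so none of the failures below is caused by correlated predictors. Assumption (B2) holds for standardized genotypes with allele frequency $1/2$.

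Under (B1), the objective of the global Fréchet regression of $Y$ on $Z$ is
$$
M(\omega,z)=\mathbb E\{(1+Z^\top z)\,d^2(Y,\omega)\}. \tag{2.1}
$$
We call this the *full regression*. The *working regression* on $Z_k$ has objective $M_k$, obtained from (2.1) by setting the other coordinates of $z$ to zero. Let $m_k(t)$ minimize $M_k(\cdot,t)$. The screening utility is
$$
\Delta_k=R^2_{\oplus,k}-R^2_{\oplus,0}
=\frac{\mathbb E d^2(Y,m_0(Z_0))-\mathbb E d^2(Y,m_k(Z_k))}{V_\oplus}. \tag{2.2}
$$
Statements about $\Delta_k$ concern models in which the fits exist. They exist in all our examples, and the conclusions hold however ties are resolved.

A regression is *correct* if, at almost every predictor value, its set of minimizers is nonempty and equals the set of conditional Fréchet means. When the means are unique, this is the definition of Xu et al. (2026). Feature $k$ is *inactive* if some version of the conditional Fréchet mean of $Y$ given $Z$ does not depend on $u_k$. Otherwise it is *active*.

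We call $\Omega$ *flat* if it is isometric to a closed convex subset of a real Hilbert space. Examples are $\mathcal W_2(\mathbb R)$ and the positive semidefinite matrices with the Frobenius distance. The following elementary result is our benchmark.

**Proposition 2.1.** *Suppose that $\Omega$ is flat, (B1) holds, and the full regression is correct. Then every working regression is correct. Moreover, $\Delta_k>0$ if feature $k$ is active, and $\Delta_k=0$ otherwise.*

## 3 Theoretical results

### 3.1 The sign of the incremental utility

Our main result shows that Proposition 2.1 extends to no other space satisfying (A1).

**Theorem 3.1.** *Suppose that (A1), (B1) and (B2) hold and that $\Omega$ is not flat.*

*(i) Let $4\le s\le p$. There is a finitely valued response, whose conditional law depends only on $(f_1,u_1,\dots,u_s)$, such that the full and factor-only regressions are correct, features $1,\dots,s-3$ are active, and*
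$$\Delta_1=\dots=\Delta_{s-3}<0 .$$

*(ii) There is a finitely valued response such that the regression on every subset of the coordinates of $Z$ is correct and feature 1 is active, but $\Delta_1=0$. In this model, $M_1(\cdot,Z_1)$ and $M_0(\cdot,Z_0)$ have the same minimizers.*

A correct regression on $Z_k$ forces $\Delta_k\ge0$. Combining this with Proposition 2.1 and Theorem 3.1 gives a characterization.

**Corollary 3.1.** *Under (A1), (B1) and (B2), the following are equivalent.*

1. *$\Omega$ is flat.*
2. *Whenever the full regression is correct, all working regressions are correct.*
3. *Whenever the full regression is correct, $\Delta_k\ge0$ for all $k$.*
4. *Whenever the full and all working regressions are correct, $\{k:\Delta_k>0\}$ is the set of active features.*

**Remark 1.** Theorem 3.1 applies to spheres, to branching metric trees, to $\mathcal W_2(\mathbb R^l)$ with $l\ge2$, and to positive definite matrices of size at least two with the affine-invariant metric. It also applies to every sufficiently small closed ball around a point of nonzero curvature in a Riemannian manifold. Fréchet means are unique in such a ball (Karcher, 1977). Thus neither uniqueness of means nor concentration of the response prevents the failure.

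If the full regression may also be misspecified, flatness is no longer enough.

**Theorem 3.2.** *Under (A1), (B1) and (B2), we have $\Delta_k\ge0$ for every $k$ and every finitely valued response if and only if $\Omega$ is isometric to a real Hilbert space.*

In particular, negative increments occur for univariate distributions in $\mathcal W_2(\mathbb R)$. Under (B1), Proposition 2.1 shows that a negative population increment there certifies that the full model is wrong. In a space that is not flat, no such conclusion can be drawn.

### 3.2 Complete reversal for spherical responses

Theorem 3.1 is an existence result for discrete designs. On spheres we can use Gaussian predictors and prescribe the regression function.

Let $\mathbb S^l\subset\mathbb R^{l+1}$, $l\ge1$, carry the geodesic distance and the uniform probability measure $\sigma$. For $s\le p$, let
$$
L=\theta_0+\Theta f+\sum_{k=1}^s\theta_ku_k\in\mathbb R^{l+1}.
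$$
We assume that $\theta_1,\dots,\theta_s$ are nonzero, and that $\theta_0$ lies outside the span of these vectors and the columns of $\Theta$. Call $T\subseteq\{1,\dots,s\}$ *admissible* if it is empty, or if $\sum_{k\in T}\gamma_k\theta_k=0$ for some coefficients $\gamma_k$ that are all nonzero.

**Theorem 3.3.** *Let $Z$ be standard Gaussian, let $L$ be as above, and let $T$ be admissible. There is a smooth positive function $g$ of $(f,u_1,\dots,u_s)$ with $g\|L\|\le1/2$ such that the response with conditional $\sigma$-density*
$$
y\mapsto1+g\,\langle y,L\rangle
$$
*has the following properties.*

*(i) The full regression is correct, with unique conditional Fréchet mean $L/\|L\|$. The active set is $\{1,\dots,s\}$.*

*(ii) The working fits are unique and do not depend on $T$. For some $c>0$ and all $k$, $t$ and $\omega$,*
$$M_k(\omega,t)-M_k(m_k(t),t)\ge c\,d^2(\omega,m_k(t)).$$

*(iii) $\Delta_k<0$ for $k\in T$, $\Delta_k>0$ for $k\in\{1,\dots,s\}\setminus T$, and $\Delta_k=0$ for $k>s$.*

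Suppose that the whole active set is admissible. Then the same regression function and the same fitted values are compatible with a perfect ranking and with its reversal. Only the concentration of the noise differs between the two models. The example in Section 1 has $\theta_1=\theta_2=\theta_3$ and $\gamma=(1,1,-2)$.

**Remark 2.** Part (ii) gives the population separation and growth conditions in Assumptions (A3) and (A4) of Xu et al. (2026). Their theorems are not contradicted, because the working regressions indexed by $T$ are misspecified. Theorem 3.3 shows that their specification assumption cannot be replaced by correctness of the full model.

### 3.3 Feasible ranking

Consider $n$ i.i.d. observations with predictor matrix $\mathbf X=\mathbf F\mathbf B^\top+\mathbf U$. As in Xu et al. (2026), the factors are estimated by the leading $K$ left singular vectors of $\mathbf X$. With $\widehat{\mathbf P}$ the projection onto their span, put $\widehat{\mathbf U}=(\mathbf I-\widehat{\mathbf P})\mathbf X$. The feasible utility $\widehat\Delta_k$ is the in-sample version of (2.2), computed from the estimated predictors $\widehat Z_{ik}$ with the usual empirical regression weights.

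By Theorem 3.1(ii), any utility that vanishes when the two working fits coincide can miss an active feature. We therefore also consider the coefficient of $u_k$ in the objective (2.1), in the spirit of score test screening (Zhao and Li, 2014):
$$
C_k(\omega)=\mathbb E\{u_kd^2(Y,\omega)\},\qquad
\Gamma_k=\sup_\omega C_k(\omega)-\inf_\omega C_k(\omega).
$$
Its estimator $\widehat\Gamma_k$ uses $\widehat C_k(\omega)=n^{-1}\sum_i\widehat u_{ik}d^2(Y_i,\omega)$.

- **(C1)** $\Omega$ is compact and $\lambda$ is sub-Gaussian. The conditional law of $Y$ given $Z$ is a fixed function of $(f,u_1,\dots,u_s)$, where $s$ is fixed.
- **(C2)** $K$ is fixed and known, $p\to\infty$, and $\log p=o(n)$. The entries of $\mathbf B$ are uniformly bounded, and the eigenvalues of $\mathbf B^\top\mathbf B/p$ are bounded away from zero.

Under (C1), we call the features $k>s$ *noise features*. Assumption (C2) is the usual pervasive factor setting.

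**Theorem 3.4.** *Under (B1), (C1) and (C2), each of the following holds with probability tending to one.*

*(i) In the model of Theorem 3.1(i), $\ \max_{k\le s-3}\widehat\Delta_k<\min\{0,\ \min_{k>s}\widehat\Delta_k\}$.*

*(ii) In the model of Theorem 3.3 with $T=\{1,\dots,s\}$, $\ \max_{k\le s}\widehat\Delta_k<\min\{0,\ \min_{k>s}\widehat\Delta_k\}$.*

*(iii) In any model whose full regression is correct, $\ \min_{k\text{ active}}\widehat\Gamma_k>\max_{k>s}\widehat\Gamma_k$.*

In case (ii), every nonnegative threshold discards all active features. Even the list of the $p-s$ highest ranked features contains none of them.

## 4 Concluding remarks

With independent predictors and a correct full model, the incremental Fréchet $R^2_\oplus$ identifies the active features in flat spaces. This supports its use for univariate distributions, which are the responses in both applications of Xu et al. (2026). In every other space satisfying (A1), some correct model gives an active feature a negative increment. The utility $\Gamma_k$ avoids this on compact spaces, although it may also retain inactive features that affect other aspects of the conditional law.

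Our results concern signs and rankings, and the negative increments we construct may be small in absolute value. It would be useful to bound them in terms of curvature and noise level. We have also not determined whether Theorem 3.1 holds for Gaussian predictors in every space that is not flat.

## SUPPLEMENTARY MATERIAL

### S.1 Proof of Proposition 2.1

Identify $\Omega$ with a closed convex subset of a Hilbert space, and let $\Pi$ be the projection onto it. Let $L=\theta_0+\Theta f+\sum_k\theta_ku_k$ be the least squares projection of $Y$ on affine functions of $Z$. Up to a term free of $\omega$, the objective (2.1) equals $\|\omega-L\|^2$. Correctness therefore means $\mathbb E(Y\mid Z)=\Pi L$.

Hence $L-\Pi L$ is orthogonal to all affine functions of $Z$. For any $\omega\in\Omega$,
$$
0=\mathbb E\langle L-\Pi L,L-\omega\rangle
=\mathbb E\|L-\Pi L\|^2+\mathbb E\langle L-\Pi L,\Pi L-\omega\rangle .
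$$
The last term is nonnegative by convexity, so $\mathbb E(Y\mid Z)=L$. By independence, $\mathbb E(Y\mid Z_k)$ is obtained from $L$ by setting the other coordinates to zero. It lies in $\Omega$, so it equals $m_k(Z_k)$. Finally, $V_\oplus\Delta_k=\|\theta_k\|^2$, and feature $k$ is active exactly when $\theta_k\ne0$. ∎

### S.2 An ancillary lemma

Moving part of the mass of a distribution proportionally to its Fréchet mean reduces dispersion and leaves the mean in place. In a flat space, the same signed perturbation preserves the mean of every other distribution. We show that this property forces flatness.

A *configuration* consists of points $y_1,\dots,y_{N-1}$, positive probability weights $\rho$ on them, and a Fréchet mean $y_N$ of this law. Points may repeat. Regard $\rho$ as a vector in $\mathbb R^N$ with last entry zero, and put $\eta=e_N-\rho$. Let $\mathcal S$ be the simplex of strictly positive probability vectors in $\mathbb R^N$. For $w\in\mathcal S$, define
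$$
\mathbf d(\omega)=\big(d^2(y_j,\omega)\big)_{j\le N},\qquad
F(w)=\min_\omega\langle w,\mathbf d(\omega)\rangle ,
$$
and let $\mathfrak b(w)$ be the set of minimizers. Derivatives, convolutions and null sets are taken in the affine hull of $\mathcal S$.

The function $F$ is concave, hence locally Lipschitz and differentiable almost everywhere. Call its points of differentiability *regular*. If $\omega\in\mathfrak b(w)$, then $\langle\cdot,\mathbf d(\omega)\rangle$ majorizes $F$ and touches it at $w$. At a regular $w$, therefore,
$$
\langle w+\nu,\mathbf d(\omega)\rangle=F(w)+\partial_\nu F(w)
\quad\text{for all }\omega\in\mathfrak b(w)\text{ and all }\nu\text{ with }\textstyle\sum_j\nu_j=0 . \tag{S.1}
$$
In particular, $\mathbf d$ is constant on $\mathfrak b(w)$.

Let $G$ be the set of $w\in\mathcal S$ such that $t\mapsto F(w+t\eta)$ is affine near zero. It is nonempty, since $F(\rho+t\eta)=(1-t)\langle\rho,\mathbf d(y_N)\rangle$ for $0<t<1$. For $w\in G$,
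$$
\mathfrak b(w+t\eta)=\mathfrak b(w)\quad\text{for all sufficiently small }|t| . \tag{S.2}
$$
Indeed, $\langle w+t\eta,\mathbf d(\omega)\rangle-F(w+t\eta)$ is affine and nonnegative on an open interval that does not depend on $\omega$. It vanishes there either everywhere or nowhere.

Finally, put $U(w^*)=\{w\in\mathcal S:|w_j-w_j^*|<w_j^*/2\text{ for all }j\}$.

**Lemma S.1.** *Under (A1), if $\Omega$ is not flat, then there are a configuration and a point $w^*\in G$ such that $U(w^*)\not\subseteq G$.*

*Proof.* Suppose otherwise, and fix any configuration. Then $G$ is open. It is also closed in $\mathcal S$, because $w_n\to w\in\mathcal S$ implies $w\in U(w_n)$ for large $n$. Thus $G=\mathcal S$, and $F$ is affine on every segment parallel to $\eta$.

Let $\widetilde F$ be a mollification of $F$. Its Hessian is negative semidefinite and $\partial_\eta^2\widetilde F=0$, so $\partial_\nu\partial_\eta\widetilde F=0$ for all $\nu$. It follows that $\partial_\eta F$ equals a constant $\kappa$ almost everywhere.

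Let $w\to e_j$ through regular points at which $\partial_\eta F=\kappa$. Any $\omega\in\mathfrak b(w)$ satisfies $w_jd^2(y_j,\omega)\le\langle w,\mathbf d(y_j)\rangle\to0$, so $\omega\to y_j$. By (S.1),
$$
d^2(y_N,y_j)-\sum_i\rho_id^2(y_i,y_j)=\kappa,\qquad j=1,\dots,N .
$$
Taking $j=N$ shows that $-\kappa$ is the Fréchet variance of $\rho$. Averaging over $j$ with weights $\rho_j$ then gives
$$
\min_\omega\sum_i\rho_id^2(y_i,\omega)=\frac12\sum_{i,j}\rho_i\rho_jd^2(y_i,y_j). \tag{S.3}
$$

This holds for all finite families and all positive probability weights. The left side is concave in $\rho$, so $\sum_{i,j}\nu_i\nu_jd^2(y_i,y_j)\le0$ whenever $\sum_i\nu_i=0$. By the theorem of Schoenberg (1938), a separable metric space with this property embeds isometrically in a Hilbert space. There, the left side of (S.3) exceeds the right side by the squared distance from $\sum_i\rho_iy_i$ to $\Omega$. This distance must vanish. Since $\Omega$ is complete, it is closed and convex, a contradiction. ∎

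The two inequalities contained in (S.3) are familiar from the theory of curvature bounds (Sturm, 1999, 2003).

### S.3 Proof of Theorem 3.1

Take the configuration and $w^*$ from Lemma S.1, and write $U=U(w^*)$. Let $a$ be an atom of $\lambda$ of largest modulus, and write $\lambda(x)$ for the mass at $x$.

We specify a response by a function $\pi(Z)\in\mathcal S$. Given $Z$, draw an index $j$ from $\pi(Z)$ and set $Y=y_j$. The conditional Fréchet means are then $\mathfrak b(\pi)$. If $L$ is the least squares projection of $\pi$ on affine functions of $Z$, then $M(\omega,z)=\langle L(z),\mathbf d(\omega)\rangle$.

**Part (i).** *Step 1: a family of correct models.* Put $q=s-3$ and $(\xi_1,\xi_2,\xi_3)=(u_{q+1},u_{q+2},u_{q+3})$. For $w\in U$ and vectors $\alpha,\beta$ whose entries sum to zero, let
$$
L=w+(f_1-\xi_1)\alpha+(u_1+\dots+u_q-\xi_2)\beta+\frac{\xi_3}{a}(w^*-w).
$$
By the definition of $U$, all values of $L$ lie in $\mathcal S$ when $\alpha$ and $\beta$ are small enough, uniformly for $w$ in a compact subset of $U$. Define $c=c_1c_2c_3$, where
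$$
c_1=\frac{f_1\mathbf 1\{\xi_1=f_1\}}{\lambda(f_1)},\qquad
c_2=\sum_{k\le q}\frac{u_k\mathbf 1\{\xi_2=u_k\}}{\lambda(u_k)}\prod_{j\le q,\,j\ne k}\frac{\mathbf 1\{u_j=0\}}{\lambda(0)},\qquad
c_3=\frac{\mathbf 1\{\xi_3=a\}}{\lambda(a)} .
$$
These factors involve disjoint sets of coordinates. They satisfy $\mathbb E(c_1\mid f_1)=f_1$, $\mathbb E(c_2\mid u_k)=u_k$ for $k\le q$, and $\mathbb Ec_3=1$. In particular $c_1$ and $c_2$ are centered, and no coordinate enters both. Hence
$$
\mathbb Ec=0,\qquad\mathbb E(cZ)=0,\qquad\mathbb E(c\mid Z_k)=f_1u_k\quad(1\le k\le q). \tag{S.4}
$$
Moreover, $L=w^*$ wherever $c\ne0$.

By (S.2), we can fix $t_0>0$, independent of $(w,\alpha,\beta)$, such that $w^*+r\eta\in\mathcal S$ and $\mathfrak b(w^*+r\eta)=\mathfrak b(w^*)$ for $|r|\le t_0\max|c|$. Set
$$
\pi=L+t\,c\,\eta,\qquad t\in\{-t_0,t_0\}.
$$
By (S.4), the affine projection of $\pi$ is $L$. Also $\mathfrak b(\pi)=\mathfrak b(L)$ at every design point. Thus the full regression is correct.

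*Step 2: the increments.* For $1\le k\le q$, the working regressions use the weights $L_0=w+f_1\alpha$ and $L_k=L_0+u_k\beta$. By (S.4),
$$
\mathbb E(\pi\mid Z_0)=L_0,\qquad\mathbb E(\pi\mid Z_k)=L_k+tf_1u_k\eta .
$$
In particular, the factor-only regression is correct.

Call $(w,\alpha,\beta)$ *generic* if $w+x\alpha+x'\beta$ is regular for all atoms $x,x'$. For fixed $(\alpha,\beta)$, this holds for almost every $w$. For generic parameters, (S.1) gives
$$
V_\oplus\Delta_k=\mathbb E\{F(L_0)-F(L_k)\}-t\,\mathbb E\{f_1u_k\,\partial_\eta F(L_k)\}. \tag{S.5}
$$
This value is the same for all $k\le q$ and does not depend on how ties are resolved.

*Step 3: some generic model has a negative increment.* Suppose not. Using both signs of $t$ in (S.5), we obtain
$$
t_0\left|\mathbb E\{f_1u_1\,\partial_\eta F(w+f_1\alpha+u_1\beta)\}\right|
\le\mathbb E\{F(w+f_1\alpha)-F(w+f_1\alpha+u_1\beta)\}. \tag{S.6}
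$$
On each compact subset of $U$, this holds for all small $\alpha,\beta$ and almost every $w$. Convolve in $w$ with a smooth probability density of small support. Then (S.6) holds for the mollification $\widetilde F$ at every $w$ away from the boundary of $U$, for all small $\alpha,\beta$.

Replace $\beta$ by $\varepsilon\beta$ and let $\varepsilon\downarrow0$. Since $u_1$ is centered and independent of $f_1$, the right side is $O(\varepsilon^2)$. The left side is
$$
t_0\,\varepsilon\left|\mathbb E\{f_1\,\partial_\beta\partial_\eta\widetilde F(w+f_1\alpha)\}\right|+O(\varepsilon^2).
$$
The last expectation must therefore vanish for all small $\alpha$. Differentiating at $\alpha=0$ yields $\partial_\alpha\partial_\beta\partial_\eta\widetilde F(w)=0$.

Thus all second distributional derivatives of $\partial_\eta F$ vanish on the convex set $U$. So $\partial_\eta F$ agrees almost everywhere on $U$ with an affine function $\ell$. By Fubini's theorem and the continuity of $F$,
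$$
F(w+r\eta)=F(w)+r\,\ell(w)+\tfrac12r^2\,\partial_\eta\ell
\quad\text{whenever } w,\ w+r\eta\in U .
$$
The constant $\partial_\eta\ell$ is zero because $w^*\in G$. Hence $U\subseteq G$, contrary to the choice of $w^*$.

*Step 4: the features are active.* Take a generic model with $\Delta_k<0$ for $k\le q$. Then $\mathbf d(m_k(Z_k))\ne\mathbf d(m_0(Z_0))$ at some design point. By (S.1), there are atoms $x,x'$ such that $\mathfrak b(w+x\alpha+x'\beta)$ and $\mathfrak b(w+x\alpha)$ are disjoint. These are the sets of conditional Fréchet means at $(f_1,u_k)=(x,x')$ and $(x,0)$, with all other coordinates zero. By (B2), both points have positive probability. They differ only in $u_k$, so feature $k$ is active.

**Part (ii).** Choose $w\in U\setminus G$. For small $\varepsilon>0$, set
$$
\pi=w^*+\varepsilon u_1\eta+\frac{u_2}{a}(w-w^*)\in\mathcal S .
$$
This is affine in $Z$. By independence, its conditional expectation given any subset of coordinates equals its affine projection on that subset. All these regressions are therefore correct.

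The regressions on $Z_0$ and $Z_1$ use the weights $w^*$ and $w^*+\varepsilon u_1\eta$. They have the same minimizers by (S.2), and
$$V_\oplus\Delta_1=F(w^*)-\mathbb EF(w^*+\varepsilon u_1\eta)=0.$$

Suppose that feature 1 were inactive. Taking $u_2=a$, some $\omega$ would belong to $\mathfrak b(w+\varepsilon x\eta)$ for every atom $x$. The concave function $F$ would then meet its affine majorant $\langle\cdot,\mathbf d(\omega)\rangle$ at both ends of a segment parallel to $\eta$, and hence on the whole segment. This segment has $w$ in its interior, since $\lambda$ has atoms of both signs. That contradicts $w\notin G$.

In both parts $V_\oplus>0$, since $G\ne\mathcal S$ implies that the $y_j$ are not all equal. ∎

### S.4 Proof of Theorem 3.2

In a Hilbert space the fits are least squares projections on nested subspaces, so $\Delta_k\ge0$. For the converse, Theorem 3.1 reduces the problem to a closed convex set $\Omega$ that is not an affine subspace.

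Some line then meets $\Omega$ in a nondegenerate interval with an endpoint. After a translation, there are a unit vector $e$ and $b>0$ such that $xe\in\Omega$ for $0\le x\le b$ and $xe\notin\Omega$ for $x<0$.

Let $\phi(x)=\|xe-\Pi(xe)\|^2$. This function is convex, with Lipschitz derivative $\phi'(x)=2\langle e,xe-\Pi(xe)\rangle$. It vanishes on $[0,b]$ and is positive for $x<0$. Consequently $\phi''$ exists almost everywhere, and it is positive on a set of positive measure in every interval $(-r,0)$. Expanding the square gives
$$
\|\zeta e-\Pi(xe)\|^2=(\zeta-x)^2+\phi(x)+\phi'(x)(\zeta-x). \tag{S.7}
$$

Let $x_-<0<x_+$ be the extreme atoms of $\lambda$. The atom at zero gives $0<\mathbb E\{(x_+-f_1)(f_1-x_-)\}=-1-x_-x_+$. We can therefore choose $\delta>0$ such that, for every $\kappa>0$, the function
$$
\ell(x)=\kappa\{\delta+\lambda(x_+)(1+x_+x)\}
$$
is negative at $x_-$ and nonzero at all atoms. Next choose $\kappa<b/(1+\delta)$ such that $\phi''(\ell(x))$ exists at all atoms and $\phi''(\ell(x_-))>0$. Note that $\phi''(\ell(0))=0$.

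Let $\psi$ be supported on $\{x_-,0\}$, with $\mathbb E\psi(f_1)=0$ and $\psi(x_-)>0$. Put $Y=\zeta e$, where
$$
\zeta=\kappa(\delta+\mathbf 1\{f_1=x_+\})+u_1\{\varepsilon+\psi(f_1)\}.
$$
For small $\psi$ and $\varepsilon$, we have $\zeta\in[0,b]$. The affine projections of $\zeta$ on $Z_0$ and $Z_1$ are $\ell=\ell(f_1)$ and $\ell+\varepsilon u_1$.

The residual $R=\zeta-\ell-\varepsilon u_1$ does not depend on $\varepsilon$, and $\mathbb E(u_1R\mid f)=\psi(f_1)$. By (S.7),
$$
\begin{aligned}
V_\oplus\Delta_1&=\varepsilon^2+\mathbb E\{\phi(\ell)-\phi(\ell+\varepsilon u_1)\}
+\mathbb E[\{\phi'(\ell)-\phi'(\ell+\varepsilon u_1)\}R]\\
&=-\varepsilon\,\lambda(x_-)\,\psi(x_-)\,\phi''(\ell(x_-))+o(\varepsilon).
\end{aligned}
$$
This is negative for small $\varepsilon>0$. ∎

### S.5 Proof of Theorem 3.3

By rotational symmetry about $\omega$, every $v\in\mathbb R^{l+1}$ satisfies
$$
\int d^2(y,\omega)(1+\langle y,v\rangle)\,d\sigma(y)=A_0-A_1\langle\omega,v\rangle, \tag{S.8}
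$$
where $A_0$ and $A_1$ depend only on $l$. Since $d(y,\omega)=\pi/2-\arcsin\langle y,\omega\rangle$, we have $A_1=\pi\int y_1\arcsin y_1\,d\sigma>0$.

*Construction.* If $T\ne\emptyset$, normalize $\gamma$ to a unit vector, put $D=\sum_{k\in T}\gamma_ku_k$, and complete $\gamma$ to an orthonormal basis of $\mathbb R^T$. Let the vector $x$ list the factors, the $u_k$ with $k\in\{1,\dots,s\}\setminus T$, and the coordinates of $(u_k)_{k\in T}$ along the other basis vectors. Then $(x,D)$ is standard Gaussian. By admissibility, $L$ is an affine function of $x$ alone.

For $r>0$, define
$$
W=\left\{e^{-(D-r)^2/2}+e^{-(D+r)^2/2}\right\}\prod_i(1+2x_i^2)e^{-x_i^2/2},
$$
omitting the first factor if $T=\emptyset$. As $W\|L\|$ is bounded, we may take $g=\kappa W$ with $\kappa>0$ so small that $g\|L\|\le1/2$. Put $\bar g=\mathbb Eg$, and let $Q$ be the law with density $g/\bar g$ relative to the law of $Z$.

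Under $Q$, the variables $x_i$, $D$ and $u_{s+1},\dots,u_p$ remain independent and symmetric. Each $x_i$ has density proportional to $(1+2x^2)e^{-x^2}$, whose variance is $(1/2+3/2)/(1+1)=1$. The law of $D$ is the equal mixture of $N(\pm r/2,1/2)$. Since $L$ does not involve $D$,
$$
\mathbb E_QL=\mathbb EL,\qquad\mathbb E_Q(LZ^\top)=\mathbb E(LZ^\top).
$$
Thus the affine projection of $gL$ is $\bar gL$, and (S.8) gives
$$
M(\omega,z)=A_0-A_1\bar g\,\langle\omega,L(z)\rangle. \tag{S.9}
$$

*Parts (i) and (ii).* The vector $L$ ranges over an affine subspace that avoids the origin. Hence $\|L\|$ is bounded away from zero, and $L/\|L\|$ determines $L$. By (S.8) and (S.9), $L/\|L\|$ is both the unique conditional Fréchet mean and the unique minimizer of $M$. This proves (i).

Put $L_0=\theta_0+\Theta f$ and $L_k=L_0+\theta_ku_k$, with $\theta_k=0$ for $k>s$. Then $m_k=L_k/\|L_k\|$, and the excess of $M_k$ over its minimum is
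$$A_1\bar g\,\|L_k\|\{1-\cos d(\omega,m_k)\}.$$
Since $1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$, part (ii) follows.

*Part (iii).* For $k>s$ we have $m_k=m_0$, so $\Delta_k=0$. For $k\le s$, (S.8) and $\mathbb E_Q(L\mid f)=L_0$ give
$$
\frac{V_\oplus\Delta_k}{A_1\bar g}
=\mathbb E_Q\Big\langle L,\frac{L_k}{\|L_k\|}\Big\rangle-\mathbb E_Q\|L_0\| . \tag{S.10}
$$

If $k\notin T$, then $\mathbb E_Q(L\mid Z_k)=L_k$, and (S.10) equals $\mathbb E_Q\|L_k\|-\mathbb E_Q\|L_0\|$. The function $t\mapsto\|L_0+t\theta_k\|$ is convex and not affine. Under $Q$, the variable $u_k$ is centered, has full support and is independent of $f$. Jensen's inequality is therefore strict, and $\Delta_k>0$.

If $k\in T$, represent $D$ under $Q$ as $\varsigma r/2+\zeta$. Here $\varsigma$ is a fair sign, $\zeta\sim N(0,1/2)$, and $(x,\varsigma,\zeta)$ are independent with laws free of $r$. Now $u_k$ equals $\gamma_kD$ plus a linear function of $x$. As $r\to\infty$,
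$$
\frac{L_k}{\|L_k\|}\longrightarrow\varsigma\,\operatorname{sign}(\gamma_k)\frac{\theta_k}{\|\theta_k\|}.
$$
The limit is centered and independent of $L$. By dominated convergence, the first term in (S.10) tends to zero. The quantity $\mathbb E_Q\|L_0\|$ is positive and free of $r$. One large $r$ therefore makes $\Delta_k<0$ for all $k\in T$. ∎

### S.6 Proof of Theorem 3.4

We use two standard facts (Vershynin, 2018, Theorems 4.4.5 and 2.8.1). First, an $n\times p$ matrix with i.i.d. centered sub-Gaussian entries has operator norm $O_p(\sqrt n+\sqrt p)$. Second, an average of $n$ i.i.d. sub-exponential variables deviates from its mean by a fixed amount with probability at most $2e^{-cn}$. As $\log p=o(n)$, the second fact gives convergence uniformly over $O(p)$ averages with bounded sub-exponential norms.

*Step 1: factor recovery.* Weyl's inequality gives $\|(\mathbf I-\widehat{\mathbf P})\mathbf X\|\le\|\mathbf U\|$. Hence
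$$
\|(\mathbf I-\widehat{\mathbf P})\mathbf F\|\le\frac{2\|\mathbf U\|}{\sigma_{\min}(\mathbf B)}=o_p(\sqrt n).
$$
With probability tending to one, $\widehat{\mathbf F}=\widehat{\mathbf P}\mathbf F$ has smallest singular value at least $\sqrt n/2$ and spans the range of $\widehat{\mathbf P}$. The fits are invariant under invertible linear maps of the predictors, so we may use $\widehat{\mathbf F}$ as the factor estimate.

The columns of $\widehat{\mathbf U}$ satisfy $\widehat{\mathbf u}_k-\mathbf u_k=(\mathbf F-\widehat{\mathbf F})b_k-\widehat{\mathbf P}\mathbf u_k$, where $b_k^\top$ is row $k$ of $\mathbf B$. On the event above,
$$
\|\widehat{\mathbf P}\mathbf u_k\|\le\frac2{\sqrt n}\left(\|\mathbf F^\top\mathbf u_k\|+\|\widehat{\mathbf F}-\mathbf F\|\,\|\mathbf u_k\|\right)=o_p(\sqrt n)
$$
uniformly in $k$. Therefore $\max_kn^{-1}\sum_i\|\widehat Z_{ik}-Z_{ik}\|^2=o_p(1)$.

*Step 2: the objectives.* The sample means and covariance matrices of the $Z_{ik}$ converge uniformly in $k$. The averages $n^{-1}\sum_i(1,Z_{ik}^\top)d^2(Y_i,\omega)$ converge uniformly in $k$ and $\omega$. This follows by using a finite net of $\Omega$, since $d^2(y,\cdot)$ is Lipschitz with constant $2\operatorname{diam}(\Omega)$.

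By Step 1 and the Cauchy–Schwarz inequality, the same limits hold with $\widehat Z_{ik}$ in place of $Z_{ik}$. Write $\widehat M_k$ for the feasible objective, and put
$$e_{ik}=\sup_\omega|\widehat M_k(\omega,\widehat Z_{ik})-M_k(\omega,Z_{ik})|.$$
Then $e_{ik}\le o_p(1)(1+\|\widehat Z_{ik}\|)+C\|\widehat Z_{ik}-Z_{ik}\|$ uniformly in $i$ and $k$. Consequently
$$
\max_k\frac1n\sum_ie_{ik}=o_p(1),\qquad\max_k|\widehat\Gamma_k-\Gamma_k|=o_p(1). \tag{S.11}
$$

*Step 3: parts (i) and (ii).* Let $J$ consist of $0$ and the indices that appear in the assertion. For $k\in J$, all minimizers of $M_k(\cdot,Z_k)$ are at the same distance from $Y$. This follows from genericity and (S.1) in case (i), and from uniqueness in case (ii).

Let $h_k^\varepsilon(Y,Z)$ be the oscillation of $d^2(Y,\cdot)$ over the points where $M_k(\cdot,Z_k)$ is within $2\varepsilon$ of its minimum. By compactness, $h_k^\varepsilon\downarrow0$ almost surely as $\varepsilon\downarrow0$. The feasible fitted value $\widehat m_{ik}$ minimizes $M_k(\cdot,Z_{ik})$ up to an error $2e_{ik}$. Hence
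$$
\left|d^2(Y_i,\widehat m_{ik})-d^2(Y_i,m_k(Z_{ik}))\right|
\le h_k^\varepsilon(Y_i,Z_i)+\operatorname{diam}^2(\Omega)\,\frac{e_{ik}}{\varepsilon}.
$$

For $k>s$ we have $C_k=0$, so $M_k(\cdot,Z_k)=M_0(\cdot,Z_0)$. Thus at most $s+1$ distinct population losses and functions $h_k^\varepsilon$ occur. Average over $i$, apply (S.11) and the law of large numbers, and then let $\varepsilon\downarrow0$. The mean squared residuals converge to the population risks uniformly over $J$.

The sample Fréchet variance converges to $V_\oplus$ by Step 2. Therefore $\max_{k\in J\setminus\{0\}}|\widehat\Delta_k-\Delta_k|=o_p(1)$. The increments on the left of (i) and (ii) are fixed negative numbers, while $\Delta_k=0$ for $k>s$. Both assertions follow.

*Step 4: part (iii).* If $\Gamma_k=0$, then $C_k$ is constant, so the set of minimizers of (2.1) does not depend on $u_k$. When the full regression is correct, this makes feature $k$ inactive. Hence each of the at most $s$ active features has a fixed value $\Gamma_k>0$, while $\Gamma_k=0$ for $k>s$. The assertion follows from (S.11). ∎
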